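# On the range of the optimal partition in parametric semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a strictly feasible semidefinite program whose objective depends linearly on a scalar parameter. Goldfarb and Scheinberg proved that the parameter values sharing a given optimal partition form a single point or an open interval, whose endpoints are the values of two auxiliary semidefinite programs. We give a short proof of this theorem. It rests on the observation that the optimal partition depends only on the size, up to constant factors, of the optimality gap as a function on the primal feasible set. The same observation expresses the endpoints by a ratio test that needs neither nondegeneracy nor strict complementarity.

*Keywords:* Parametric semidefinite programming; Optimal partition; Sensitivity analysis; Optimality gap

## 1. Introduction

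This paper concerns the stability of the optimal partition of a semidefinite programming (SDP) problem when the objective moves along a line. Our purpose is to simplify the proof of the central result of Goldfarb and Scheinberg [5, Lemma 4.1]. For a strictly feasible primal problem, that result identifies the parameter values with a given partition as those for which one linear matrix system is solvable. It also states that these values form a point or an open interval.

Parametric analysis by optimal partitions began in linear programming with Adler and Monteiro [1] and Jansen, Roos and Terlaky [8]. It was carried over to SDP in [5] and to conic optimization by Yildirim [11]. Mohammad-Nezhad and Terlaky [9] and Hauenstein et al. [7] went on to study the regions in which the partition keeps changing.

The proof in [5] starts from two inclusions between the subspaces at different parameter values. It then excludes a larger primal subspace and a larger dual subspace by separate arguments by contradiction. The second of these transfers a small multiple of a difference of dual solutions from one parameter value to the other. The shape of the parameter set is left to the reader. The proof in [9, Lemma 3.2 of the arXiv version] interpolates between two maximally complementary solutions, extrapolates beyond one of them, and interpolates again to reach a contradiction. These are the two proofs with which we compare ours; we have not made a line-by-line comparison with the conic argument of [11].

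We neither perturb nor combine solutions belonging to different parameter values. Instead we read both subspaces from the optimality gap $g(X)$ of a feasible matrix $X$. The primal subspace is determined by the zeros of $g$. The dual subspace consists of the vectors $v$ for which $v^{\mathrm T}Xv$ is bounded by a multiple of $g(X)$. Neither description changes if $g$ is replaced by a function within constant factors of it, and the theorem reduces to the one-line formula (6).

The ingredients have precedents. The complementarity observation preceding (6) is taken from [5]. Bounding part of a feasible matrix by the gap, which is one direction of our key lemma, is standard in work on error bounds; see, e.g., [4]. The other direction is an SDP analogue of the coordinatewise use of duality in familiar proofs of the Goldman–Tucker theorem [6]. Equivalence up to constant factors is the relation that defines the parts of a cone in Thompson [10]. We have not seen these facts used to prove the theorem.

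Section 2 describes the optimal partition in terms of the gap. Section 3 introduces the parametric problem and, for completeness, recovers the derivative formulas of [5]. Section 4 contains the proof of the theorem and the ratio test, and Section 5 concludes. The only result quoted without proof is the SDP duality theorem, and Remark 1 shows that the main theorem can be proved without it.

## 2. Optimal partition

Let $S^n$ be the space of real symmetric $n\times n$ matrices, with $A\bullet B=\operatorname{tr}AB$, and let $\mathcal R(A)$ denote the range of $A$. Given $C,A_1,\dots,A_m\in S^n$ and $b\in\mathbb R^m$, put

$$F=\{X\in S^n:\ A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\},$$

and consider the pair

$$\text{(P)}\quad \min\{C\bullet X:\ X\in F\},\qquad\qquad \text{(D)}\quad \max\Big\{b^{\mathrm T}y:\ \sum_i y_iA_i+Z=C,\ Z\succeq0\Big\}.$$

We call $Z$ an *optimal slack* if $(y,Z)$ is optimal for (D) for some $y$. Throughout we make the following standing assumption of [5].

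**Assumption 2.1.** $F$ contains a positive definite matrix.

Under this assumption, the duality theorem [2, Theorem 2.4.1] says that if (P) is bounded below, then (D) attains its maximum and the two values agree. Together with weak duality, it gives, for every $M\in S^n$ and $\mu\in\mathbb R$,

$$M\bullet X\ge\mu\ \text{ for all }X\in F\iff \sum_i y_iA_i\preceq M\ \text{ and }\ b^{\mathrm T}y\ge\mu\ \text{ for some }y. \tag{1}$$

For feasible $X$ and $(y,Z)$ we have

$$C\bullet X-b^{\mathrm T}y=Z\bullet X. \tag{2}$$

Hence both are optimal exactly when $Z\bullet X=0$, that is, when $\mathcal R(X)\perp\mathcal R(Z)$.

Suppose that (P) has an optimal solution. The range of an average of positive semidefinite matrices is the sum of their ranges. So the range of an optimal $X$ of maximal rank contains the range of every optimal $X$, and likewise for optimal slacks.

**Definition 2.2** ([5]). Let $R_{\mathrm P}$ be the range of a primal optimal solution of maximal rank, let $R_{\mathrm D}$ be the range of an optimal slack of maximal rank, and let $R_{\mathrm N}=(R_{\mathrm P}\oplus R_{\mathrm D})^\perp$. The *optimal partition* is $\pi=(R_{\mathrm P},R_{\mathrm N},R_{\mathrm D})$.

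Let $\phi$ be the optimal value, and define the *gap function*

$$g(X)=C\bullet X-\phi,\qquad X\in F.$$

Two nonnegative functions on $F$ are *comparable*, written $f\asymp f'$, if each is at most a constant multiple of the other.

**Lemma 2.3.** *Suppose that* (P) *has an optimal solution. Then $v\in R_{\mathrm D}$ if and only if, for some $\varepsilon>0$,*

$$\varepsilon\,v^{\mathrm T}Xv\le g(X)\quad\text{for all }X\in F. \tag{3}$$

*Consequently, two objectives that attain their minima on $F$ and have comparable gap functions have the same optimal partition.*

**Proof.** By (1) with $M=C-\varepsilon vv^{\mathrm T}$ and $\mu=\phi$, inequality (3) holds if and only if some optimal slack $Z$ satisfies $Z\succeq\varepsilon vv^{\mathrm T}$. A matrix $Z\succeq0$ satisfies this for some $\varepsilon>0$ if and only if $v\in\mathcal R(Z)$. Indeed, the inequality makes $v$ orthogonal to the null space of $Z$, while $v=Zw$ gives $vv^{\mathrm T}\preceq(w^{\mathrm T}Zw)Z$ by Cauchy–Schwarz.

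Comparable gap functions therefore give the same $R_{\mathrm D}$. They have the same zeros, so they also give the same $R_{\mathrm P}$. □

**Example 1.** Let $F$ consist of the matrices

$$X=\begin{bmatrix}1&x&0\\ x&s&0\\ 0&0&x\end{bmatrix},\qquad s\ge x^2,\quad x\ge0.$$

The objectives $s$ and $s+x$ are their own gap functions, and both vanish only at $x=s=0$. At that point (3) forces $v_1=0$, and then $v^{\mathrm T}Xv=v_2^2s+v_3^2x$. This is always bounded by a multiple of $s+x$. It is bounded by a multiple of $s$ only if $v_3=0$, as one sees by letting $s=x^2\to0$. Thus $R_{\mathrm D}=\operatorname{span}(e_2,e_3)$ for $s+x$, and $R_{\mathrm D}=\operatorname{span}(e_2)$ for $s$. The optimal sets agree, but the gaps are not comparable and the partitions differ.

## 3. Parametric objective function

Fix $\overline C\in S^n$, and let $(\mathrm P_\gamma)$ and $(\mathrm D_\gamma)$ be the problems with $C$ replaced by $C(\gamma)=C+\gamma\overline C$. The set $F$ does not depend on $\gamma$. Write $\phi(\gamma)$ for the infimum of $(\mathrm P_\gamma)$. Whenever it is attained, write $O_{\mathrm P}(\gamma)$, $g_\gamma$ and $\pi(\gamma)$ for the primal optimal set, the gap function and the optimal partition.

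In [5] the base point $\overline\gamma$ is an interior point of the parameter domain, where both problems are assumed strictly feasible. This implies the hypotheses of all our statements below.

The next lemma is [5, Lemma 3.5]. It is a form of Danskin's theorem [3], and we include the classical penalty argument only for completeness. Section 4 does not use it.

**Lemma 3.1.** *If $(\mathrm D_{\overline\gamma})$ is strictly feasible, then $(\mathrm P_{\overline\gamma})$ has an optimal solution, and the right and left derivatives of $\phi$ at $\overline\gamma$ are, respectively, the minimum and the maximum of $\overline C\bullet X$ over $O_{\mathrm P}(\overline\gamma)$.*

**Proof.** For $\gamma$ near $\overline\gamma$, $(\mathrm D_\gamma)$ has a feasible slack $Z\succ0$. By (2), the objective of $(\mathrm P_\gamma)$ then has compact sublevel sets in $F$ and attains its minimum. For small $t>0$,

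$$\frac{\phi(\overline\gamma+t)-\phi(\overline\gamma)}{t}=\min_{X\in F}\Big\{\overline C\bullet X+\frac{g_{\overline\gamma}(X)}{t}\Big\}. \tag{4}$$

As $t\downarrow0$, this increases to a limit $q$ that is at most the minimum of $\overline C\bullet X$ over $O_{\mathrm P}(\overline\gamma)$. The sets $\{X\in F:\overline C\bullet X+g_{\overline\gamma}(X)/t\le q\}$ are nonempty, compact and nested. A common point satisfies $g_{\overline\gamma}(X)=0$ and $\overline C\bullet X\le q$, so $q$ equals that minimum. Reversing the signs of $\gamma$ and $\overline C$ gives the left derivative. □

By (2), $O_{\mathrm P}(\overline\gamma)=\{X\in F:\mathcal R(X)\subseteq R_{\mathrm P}(\overline\gamma)\}$. Hence these two problems are the auxiliary programs (3) and (4) of [5].

## 4. Sensitivity analysis

Let $\Gamma(\overline\gamma)$ be the set of all $\gamma\in\mathbb R$ for which $\pi(\gamma)$ is defined and equals $\pi(\overline\gamma)$.

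**Theorem 4.1** (Goldfarb and Scheinberg). *Let Assumption 2.1 hold, and suppose that $(\mathrm P_{\overline\gamma})$ has an optimal solution. Let the columns of $Q$ be an orthonormal basis of $R_{\mathrm D}(\overline\gamma)$. Then $\gamma\in\Gamma(\overline\gamma)$ if and only if the system*

$$\sum_i y_iA_i+QVQ^{\mathrm T}=C+\gamma\overline C,\qquad V\succ0, \tag{5}$$

*has a solution $(y,V)$. The set $\Gamma(\overline\gamma)$ is either $\{\overline\gamma\}$ or an open, possibly unbounded, interval. Its endpoints are the infimum and the supremum of $\gamma$ subject to* (5).

If $R_{\mathrm D}(\overline\gamma)=\{0\}$, the variable $V$ is absent and all terms containing $Q$ are zero.

**Proof.** Let $J$ be the set of $\gamma$ for which (5) is solvable. For $\gamma\in\Gamma(\overline\gamma)$, an optimal slack of maximal rank provides a solution. Thus $\overline\gamma\in\Gamma(\overline\gamma)\subseteq J$.

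Let $(\gamma,y,V)$ solve (5), and let $\overline X$ be optimal at $\overline\gamma$. Since $Q^{\mathrm T}\overline XQ=0$, identity (2) shows that $\overline X$ and $y$ are optimal at $\gamma$ and that

$$g_\gamma(X)=V\bullet Q^{\mathrm T}XQ\ \asymp\ \operatorname{tr}Q^{\mathrm T}XQ, \tag{6}$$

with constants given by the extreme eigenvalues of $V$. The right side does not involve $\gamma$. Hence $g_\gamma\asymp g_{\overline\gamma}$, and Lemma 2.3 gives $J=\Gamma(\overline\gamma)$.

Finally, the solutions $(\gamma,y,V)$ of (5) form a convex open subset of the affine space defined by its equation. On that space the coordinate $\gamma$ is either constant or an open map. So $J$ is a point or an open interval. □

The gap function also gives a formula for the endpoints. Fix any $\overline X\in O_{\mathrm P}(\overline\gamma)$ and put

$$\rho(X)=\frac{\overline C\bullet(X-\overline X)}{g_{\overline\gamma}(X)},\qquad \ell=\inf_F\rho,\qquad u=\sup_F\rho.$$

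Here $0/0=0$, and $c/0=\pm\infty$ according to the sign of $c\ne0$. Since $\rho(\overline X)=0$, we have $\ell\le0\le u$. With $1/0=\infty$ and $1/\infty=0$, let

$$I=\{\gamma\in\mathbb R:\ -1/u\le\gamma-\overline\gamma\le1/|\ell|\}.$$

**Corollary 4.2.** *Under the hypotheses of Theorem 4.1:*

(i) *$\overline X$ is optimal for $(\mathrm P_\gamma)$ if and only if $\gamma\in I$.*

(ii) *$\Gamma(\overline\gamma)=\operatorname{int}I$ if $\ell$ and $u$ are finite, and $\Gamma(\overline\gamma)=\{\overline\gamma\}$ otherwise.*

(iii) *$\phi$ is finite and affine on an open interval $K\ni\overline\gamma$ if and only if $K\subseteq\Gamma(\overline\gamma)$.*

**Proof.** Write $t=\gamma-\overline\gamma$, $g=g_{\overline\gamma}$ and $h(X)=\overline C\bullet(X-\overline X)$, so that $C(\gamma)\bullet(X-\overline X)=g(X)+th(X)$. Then $\overline X$ is optimal at $\gamma$ exactly when $g+th\ge0$ on $F$, and in that case $g_\gamma=g+th$. This gives (i).

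By the proof of Theorem 4.1 and Lemma 2.3, $\gamma\in\Gamma(\overline\gamma)$ exactly when $g+th$ is nonnegative and comparable with $g$. For $t\ne0$, this means that $\rho$ is bounded and that $1+t\ell>0$ and $1+tu>0$. This gives (ii).

If $K\subseteq\Gamma(\overline\gamma)$, then $\phi(\gamma)=C(\gamma)\bullet\overline X$ on $K$. Conversely, let $\phi$ be finite and affine on $K$. Then $C(\gamma)\bullet\overline X-\phi(\gamma)$ is affine and nonnegative on $K$ and vanishes at $\overline\gamma$, so it vanishes on $K$. By (i), $K\subseteq\operatorname{int}I$. Hence $\ell$ and $u$ are finite, and (ii) applies. □

This ratio test runs over all of $F$. It is therefore not a computational substitute for the eigenvalue test obtained in [5] under nondegeneracy.

**Example 2.** Minimize $s+\gamma x$ over the set $F$ of Example 1. At $\overline\gamma=1$ we have $\rho=x/(s+x)$, $\ell=0$ and $u=1$, so $\Gamma(1)=(0,\infty)$. At $\overline\gamma=0$ we have $\rho=x/s$, $\ell=0$ and $u=\infty$. Thus $\Gamma(0)=\{0\}$, although the optimal solution stays the same on $I=[0,\infty)$.

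**Remark 1.** The duality theorem serves only to make (3) an ordinary pointwise inequality. To see this, drop Assumption 2.1, and define $\pi(\gamma)$ whenever both problems attain the same optimal value. Regard all functions as affine functions on $E=\{X\in S^n:A_i\bullet X=b_i,\ i=1,\dots,m\}$. Read $f\le f'$ as saying that $f'(X)-f(X)=W\bullet X$ on $E$ for some $W\succeq0$. This relation is transitive, is preserved by positive scaling, and implies the pointwise inequality on $F$.

A linear function constant on $E$ is given by a combination of the $A_i$. Hence $Z\succeq0$ is an optimal slack exactly when $Z\bullet X=g(X)$ on $E$. In the new order, (3) therefore says directly that an optimal slack dominates $\varepsilon vv^{\mathrm T}$. Formula (6) remains valid because

$$\lambda_{\min}(V)\,QQ^{\mathrm T}\preceq QVQ^{\mathrm T}\preceq\lambda_{\max}(V)\,QQ^{\mathrm T}.$$

The rest of the proof is unchanged, so Theorem 4.1 holds whenever $\pi(\overline\gamma)$ is defined in this sense.

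**Remark 2.** The extensions indicated in [5] follow as well. With several parameters in the objective, the same proof shows that $\Gamma(\overline\gamma)$ is an affine image of a relatively open convex set, and so is itself relatively open and convex.

For a right-hand side $b+\gamma\overline b$, suppose that the $A_i$ are linearly independent and that (D) is strictly feasible. Choose $X_0,X_1\in S^n$ with $A_i\bullet X_0=b_i$ and $A_i\bullet X_1=\overline b_i$. The dual problem then amounts to minimizing $(X_0+\gamma X_1)\bullet Z$ over the fixed set of feasible slacks. Theorem 4.1 applies with the primal and dual roles exchanged.

## 5. Conclusions

For a strictly feasible SDP that attains its minimum, the optimal partition is determined by the gap function up to constant factors. The theorem of Goldfarb and Scheinberg follows because every solution of (5) makes the gap comparable with the single function $\operatorname{tr}Q^{\mathrm T}XQ$. The same description gives the endpoints as extreme ratios, and it identifies the open intervals of constant partition with the maximal open intervals on which $\phi$ is affine.
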